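# No Spurious Local Maxima for Unrestricted Flows: Cyclic Causal Discovery from $d$ Gaussian Shift Interventions with Unknown Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable causal discovery fits a model by local search, but its guarantees describe a global maximizer of the likelihood. We close this gap for a nonlinear model in every dimension $d\ge2$. Consider one control and at most $d$ experiments, a normalizing flow that may be any $C^2$ diffeomorphism, and a Gaussian base with a learned mean in each environment. Under a rank condition on the likelihood ratios, every second-order stationary point of the population likelihood is a global maximizer, even if the model is misspecified.

For a contractive cyclic system with Gaussian noise and $d$ linearly independent unknown shifts, every such point gives the graph, mechanisms and targets in closed form. This needs either single-node shifts, or independent noise and a nonlinearity condition. Under uniform derivative bounds, we extend the guarantee to approximately stationary points of the sample likelihood. A companion theorem treats non-Gaussian noise of known law. The main tool is a dual bound on the likelihood, which we prove to be concave in the Gram matrix of the unknown shifts. Masked architectures and learned noise shapes are not covered.

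## 1. Introduction

Perturbation experiments are a principal source of evidence about feedback systems such as gene regulatory networks. A perturbation often changes a variable only partly, and the variables that it reaches may be unknown. The graph and the targets must then be learned together.

Continuous optimization has become a standard approach to structure learning (Zheng et al., 2018; Brouillard et al., 2020). For nonlinear cyclic systems, Sethuraman et al. (2023) represent the map from observations to noise by a contractive residual flow. SCOUT (Turkoglu et al., 2026) extends this approach to soft interventions with unknown targets.

SCOUT's theorem assumes that its score is maximized exactly, and concludes that an equivalence class is recovered. Its experiments use a local gradient method and, under shift interventions, recover individual edges and targets almost perfectly. This contrast raises a question that identifiability theory does not address: **when is a locally optimal causal flow correct?** The log-determinant in the likelihood is not concave. A wrong flow and a wrong estimate of the interventions could also reinforce each other.

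We prove that, for Gaussian noise and $d$ linearly independent shifts, neither effect creates a false local maximum of the population likelihood over unrestricted flows. Every suboptimal fit can be improved by appending one arbitrarily small contractive residual block and slightly moving the estimated shifts.

### 1.1 Related Works

**Optimization in causal discovery.** The guarantees of Brouillard et al. (2020) and Turkoglu et al. (2026) concern global optimizers, as do recent results of Deng et al. (2026) and Khorasani et al. (2026). Ng et al. (2024) document failures caused by nonconvexity. The closest positive result that we know is that of Deng et al. (2023), who prove global convergence of a homotopy method for linear DAGs on two variables. Our result covers nonlinear cyclic models of any size, but describes a landscape rather than a particular algorithm.

**Unknown targets.** Rothenhäusler et al. (2015) identify linear cyclic models from unknown interventions. Montagna (2025) identifies nonlinear DAGs with Gaussian noise from three environments. Identification up to a linear map through likelihood ratios is standard in nonlinear ICA, where the ratios can also be learned by classification (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). We use that argument after proving global optimality.

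**Flows and landscapes.** Sorrenson et al. (2020) and Izmailov et al. (2020) train flows with class-dependent Gaussian bases. Bartlett et al. (2018) show that functional critical points of near-identity residual networks are optimal for squared loss, which is convex in the network's output. Our second-order viewpoint follows Ge et al. (2015), and the passage to a Gram matrix recalls Burer and Monteiro (2003).

**Proof techniques.** With the base fixed, our argument adapts the link between optimal rearrangements and convex potentials (Brenier, 1991; Angenent et al., 2003). Learning the shifts requires a concavity theorem for exponential moments of Gaussian maxima, quantities studied by Vitale (1996). Our proof is modeled on the $L^2$ method of Hörmander (1965) and Demailly (1982). Its factor $1/2$ is analogous to the one in Cordero-Erausquin et al. (2004).

### 1.2 Contribution

- For unrestricted flows, a Gaussian base with learned means, and at most $d$ experiments satisfying a rank condition, all local maxima of the population likelihood are global (Theorem 3.2). The reason is a hidden concavity (Theorem 3.3).
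- In a contractive Gaussian model with $d$ independent shifts, every local maximum yields the exact causal model. This holds for single-node shifts even with correlated noise, and for multi-node shifts under independent noise and a nonlinearity condition (Theorem 3.4).
- In the Gaussian model, under derivative bounds, suboptimality is at most a power of the optimization and sampling errors (Theorem 3.5).
- Local maxima are also global for fixed non-Gaussian bases whose log-likelihood ratios are coordinates on a convex set (Theorem 3.6).

### 1.3 Organization

Section 2 gives the model. Section 3 states the results and sketches the main argument. Section 4 discusses their limits. Complete proofs are in the appendix.

## 2. Problem Setup

Throughout, $d\ge2$ and $\gamma$ is the standard Gaussian density. We write $(\nabla v)_{ij}=\partial_jv_i$ and $A:B=\operatorname{tr}(A^\top B)$.

### 2.1 Structural Equations for Cyclic Causal Graphs

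A *contractive SEM* is a system

$$X=f(X)+\epsilon,$$

where $f:\mathbb R^d\to\mathbb R^d$ is $C^2$, has Euclidean Lipschitz constant below one, and satisfies $\partial_if_i\equiv0$. Its graph has an edge $j\to i$ when $\partial_jf_i\not\equiv0$. Cycles are allowed. By the Banach and inverse function theorems, $\mathrm{id}-f$ is a $C^2$ diffeomorphism.

### 2.2 Modeling Interventions

There is a control environment $k=0$ and there are experiments $k=1,\dots,K$. In the *Gaussian shift model*,

$$X=f(X)+s_k+\epsilon,\qquad \epsilon\sim N(0,\Sigma),\qquad s_0=0. \tag{1}$$

The mechanism $f$, the covariance $\Sigma\succ0$ and the shifts $s_k$ are unknown. The targets of experiment $k$ are the nonzero coordinates of $s_k$.

Our main theorem does not require (1). Let $p_0,\dots,p_K$ be any positive $C^1$ densities on $\mathbb R^d$. Draw a label $\kappa$ with probabilities $w_k>0$, and then draw $X\sim p_\kappa$. Set

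$$p=\sum_{k=0}^Kw_kp_k,\qquad \pi_k=\frac{w_kp_k}{p},\qquad \pi=(\pi_1,\dots,\pi_K).$$

**Assumption 2.1 (Sufficient variability).** We have $1\le K\le d$, and the Jacobian of $\big(\log(p_k/p_0)\big)_{k=1}^K$ has rank $K$ everywhere.

Equivalently, $\nabla\pi$ has rank $K$ everywhere. In model (1), this holds whenever $s_1,\dots,s_K$ are linearly independent.

## 3. The Likelihood Landscape Under Soft Interventions with Unknown Targets

### 3.1 The Score Function

A *flow* is a $C^2$ diffeomorphism $G$ of $\mathbb R^d$ for which $|G(X)|^2$ and $\log|\det\nabla G(X)|$ are integrable. No adjacency mask is imposed. For means $\mu=(\mu_0,\dots,\mu_K)$, the score is

$$\mathcal S(G,\mu)=\mathbb E\big[\log\gamma(G(X)-\mu_\kappa)+\log|\det\nabla G(X)|\big].$$

We write $L=-\mathcal S$ and $Z=G(X)$.

A *direction* consists of a compactly supported $C^2$ vector field $v$ and vectors $\eta=(\eta_0,\dots,\eta_K)$. It defines the path $((\mathrm{id}+tv)\circ G,\ \mu+t\eta)$, which for small $t$ appends a contractive residual block. The first two derivatives of $L$ at $t=0$ are

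$$
\begin{aligned}
L'(v,\eta)&=\mathbb E\big[(Z-\mu_\kappa)\cdot(v(Z)-\eta_\kappa)-\operatorname{div}v(Z)\big],\\
L''(v,\eta)&=\mathbb E\big[|v(Z)-\eta_\kappa|^2+\operatorname{tr}\big(\nabla v(Z)^2\big)\big].
\end{aligned}\tag{2}
$$

The trace can be negative, because $\nabla v$ need not be symmetric.

**Definition 3.1.** The pair $(G,\mu)$ is *second-order stationary* if $L'=0$ and $L''\ge0$ in every direction.

Every local maximum of $\mathcal S$, in any topology that makes these paths continuous, is second-order stationary.

### 3.2 Local Maxima Are Global

**Theorem 3.2.** *Under Assumption 2.1, every second-order stationary pair maximizes $\mathcal S$ over all flows and all means. If $(G,\mu)$ is not a global maximizer, there are a one-hidden-layer $\tanh$ network $v$ and vectors $\eta$ such that*

$$\mathcal S\big((\mathrm{id}+tv)\circ G,\ \mu+t\eta\big)>\mathcal S(G,\mu)\qquad\text{for all sufficiently small }t>0.$$

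The key ingredient is the following statement. Here $\psi^*$ is the Legendre transform of $\psi$.

**Theorem 3.3 (Hidden concavity).** *Let $\lambda$ be a compactly supported probability measure on $\mathbb R^K$. Then*

$$W_\lambda(\Gamma)=\inf_{\psi:\mathbb R^K\to\mathbb R\ \mathrm{convex}}\Big\{\int\psi^*\,d\lambda+\log\mathbb E_{U\sim N(0,\Gamma)}\,e^{\psi(U)}\Big\}$$

*is finite and concave on the cone of positive semidefinite matrices.*

*Proof of Theorem 3.2 (Sketch).* First-order stationarity makes the posterior mean $\mathbb E[\mu_\kappa\mid Z=z]$ a gradient. Perturbations that preserve the law of $Z$ show that its potential is convex. Sufficient variability forces the learned means to be affinely independent.

Let $\lambda$ be the law of $\pi(X)$, and let $\Gamma$ be the Gram matrix of the vectors $\mu_k-\mu_0$. The score is at most $W_\lambda(\Gamma)$ plus an affine function of $\Gamma$, and the convex potential makes this bound tight. Stationarity in the means and Theorem 3.3 then give global optimality. ∎

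### 3.3 Finding the Graph and the Unknown Targets

Let $M$ be the matrix with columns $\mu_k-\mu_0$, for $k=1,\dots,K$.

**Theorem 3.4.** *Assume model (1), with $K=d$ and linearly independent shifts. The second-order stationary pairs are exactly*

$$G=\mu_0+O\Sigma^{-1/2}(\mathrm{id}-f),\qquad \mu_k=\mu_0+O\Sigma^{-1/2}s_k,$$

*with $O$ orthogonal and $\mu_0\in\mathbb R^d$. Any such pair determines the model in each of the following cases.*

**(a) Single-node targets.** *Suppose $s_k=c_ke_{i(k)}$, with any $\Sigma\succ0$. Put $h=M^{-1}(G-\mu_0)$. At every $x$, the target $i(k)$ is the unique maximizer of $j\mapsto|\partial_jh_k(x)|$, and*

$$c_k=1/\partial_{i(k)}h_k,\qquad f_{i(k)}(x)=x_{i(k)}-c_kh_k(x).$$

**(b) Arbitrary targets.** *Suppose $\Sigma$ is diagonal. Suppose also that, for each $j$, no nontrivial linear combination of the functions $\partial_jf_i$, with $i$ a child of $j$, is constant. Let the $j$th column of $A$ be the point of least norm in the affine hull of $\{\partial_jG(x):x\in\mathbb R^d\}$. Then*

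$$f=\mathrm{id}-A^{-1}(G-\mu_0),\qquad s_k=A^{-1}(\mu_k-\mu_0).$$

The condition in (b) holds for SCOUT's mechanisms $f_i(x)=\tanh(\beta_i\cdot x)$ when the nonzero $\beta_i$ are distinct up to sign. Along a generic line, the functions $\operatorname{sech}^2(\beta_i\cdot x)$ then decay at distinct rates.

### 3.4 Finite Samples and Inexact Optimization

Let $\mathcal C_B$ consist of the pairs for which $G$ is $C^4$ and the following are bounded by $B$: the norms $|G(0)|$ and $|\mu_k|$, the inverse Jacobian of $G$, and its derivatives of orders one to four.

Call a pair *$\varepsilon$-stationary* if $|L'|\le\varepsilon$ and $L''\ge-\varepsilon$ for all directions with $\|v\|_{C^2}\le1$ and $\max_k|\eta_k|\le1$. The sample version replaces each $p_k$ in (2) by its empirical law. Let $\omega$ be the largest 2-Wasserstein distance between an empirical law and the corresponding $p_k$.

**Theorem 3.5.** *Assume model (1), with $K=d$ and linearly independent shifts. Let $f$ be $C^4$ with bounded derivatives of orders one to four. There are $C,\alpha>0$, depending only on $B$, the model and the weights, such that every sample $\varepsilon$-stationary pair in $\mathcal C_B$ satisfies*

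$$\max\mathcal S-\mathcal S(G,\mu)\le C(\varepsilon+\omega)^\alpha .$$

*For single-node targets, fix a positive threshold $b$ that is smaller than $\int(\partial_jf_i)^2\gamma$ for every edge $j\to i$. With $h=M^{-1}(G-\mu_0)$, put $E_{kj}=\int(\partial_jh_k)^2\gamma$. Estimate target $k$ by $\hat\imath=\arg\max_jE_{kj}$, and declare $j\ne\hat\imath$ its parent when $E_{kj}>bE_{k\hat\imath}$. There is $c>0$, depending also on $b$, such that this rule is well defined and returns the exact graph and targets whenever $\varepsilon+\omega\le c$.*

With $N$ independent samples per environment, $\mathbb E\,\omega=O(N^{-1/(d+4)})$ (Horowitz and Karandikar, 1994).

### 3.5 Non-Gaussian Noise

Now replace $\gamma(\cdot-\mu_k)$ by fixed positive $C^2$ densities $\nu_k$. In the definition of a flow, require $\log\nu_\kappa(G(X))$ to be integrable instead of $|G(X)|^2$. Only $G$ is varied.

**Theorem 3.6.** *Let $K=d$, and suppose $u=\big(\log(\nu_k/\nu_0)\big)_{k=1}^d$ is a diffeomorphism onto a convex open set. For any positive $C^1$ data densities, every second-order stationary flow is a global maximizer.*

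*In particular, consider a contractive SEM with independent noises. Let experiment $k$ change the noise density of node $i(k)$ from $g_k$ to $\tilde g_k$, where $i(\cdot)$ is an unknown permutation. Suppose these densities are known, positive, $C^2$ and of finite entropy, and that $(\log(\tilde g_k/g_k))'$ never vanishes. Take $\nu_0=\bigotimes_kg_k$, and obtain $\nu_k$ by replacing the $k$th factor with $\tilde g_k$. Then the only second-order stationary flow is*

$$G_k(x)=x_{i(k)}-f_{i(k)}(x).$$

This includes shifts of Gumbel and logistic noise.

## 4. Discussion and Conclusion

Under the Gaussian shift conditions of Theorem 3.4, exact causal recovery needs only a second-order stationary point of the population likelihood. The result suggests fitting an unrestricted flow first and reading the graph from it afterwards. It also shows that a suboptimal smooth masked fit can be improved by one unmasked block and a change of means.

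We have not proved that SCOUT's own training procedure converges. Its masks, sparsity penalties and learned splines change the optimization problem, and a network of fixed width may lack the improving direction. Theorem 3.5 assumes that the fitted pair lies in $\mathcal C_B$, and its constants are not explicit. Under misspecification, Theorem 3.2 does not assert that a maximizer exists. Gaussian scale interventions, learned noise shapes and more than $d$ experiments remain open.

---

# Appendix

Appendix A proves Theorem 3.3. Appendix B applies it to stationary points and proves the remaining theorems.

## A. Hidden Concavity

### A.1 Preliminaries

Let $\rho=e^{-V}$ be a $C^2$ probability density. In A.1 and A.2, expectations are under $\rho$. The adjoint of $\partial_j$ in $L^2(\rho)$ is $\delta_j=(\partial_jV)-\partial_j$. For a vector field $v$ and a matrix field $A$, put

$$\delta v=\sum_j\delta_jv_j,\qquad(\delta A)_i=\sum_j\delta_jA_{ij}.$$

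Thus $\mathbb E[v\cdot\delta A]=\mathbb E[\nabla v:A]$. The relation $\partial_i\delta_j=\delta_j\partial_i+\partial_{ij}V$ gives the Bochner identity

$$\mathbb E[\delta v\,\delta\xi]=\mathbb E\big[v^\top\nabla^2V\,\xi+\operatorname{tr}(\nabla v\nabla\xi)\big].\tag{3}$$

These formulas hold for compactly supported $C^2$ fields, and for all $C^2$ fields on a torus.

### A.2 An Inequality for Log-Convex Perturbations of a Gaussian

**Proposition A.1.** *Let $\Psi:\mathbb R^n\to\mathbb R$ be convex and Lipschitz, and let $\rho\propto e^\Psi\gamma$. For every symmetric matrix $H$ and every smooth field $\xi$ with bounded Jacobian,*

$$\mathbb E\big[|\xi|^2+\operatorname{tr}\big((\nabla\xi+H)^2\big)\big]\ge\tfrac12\operatorname{tr}H^2.\tag{4}$$

*Proof.* We first prove (4) on a flat torus, for a smooth density $\rho=e^{-V}$ with $P:=I-\nabla^2V\succ0$. Note that $\partial_kP_{ij}$ is symmetric in all three indices. Put $y=\nabla V$, so that $\nabla y=I-P$. By (3),

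$$Q(v,\xi):=\mathbb E[v\cdot\xi+\operatorname{tr}(\nabla v\nabla\xi)]=\mathbb E[\delta v\,\delta\xi+v^\top P\xi].$$

**Step 1: substitution.** Write $H=2S$ and $\xi=v-Sy$. Since $\mathbb E[v\cdot Sy]=\mathbb E\operatorname{tr}(S\nabla v)$,

$$
\begin{aligned}
Q(v,Sy)&=\mathbb E\operatorname{tr}(2S\nabla v-SP\nabla v),\\
Q(Sy,Sy)&=\mathbb E\operatorname{tr}\big(2S^2-3SPS+(SP)^2\big).
\end{aligned}
$$

The left side of (4) minus the right side is $Q(\xi,\xi)+4\,\mathbb E\operatorname{tr}(S\nabla\xi)+2\operatorname{tr}S^2$. It therefore equals

$$D:=Q(v,v)+\mathbb E\operatorname{tr}\big(2SP\nabla v+SPS+(SP)^2\big).\tag{5}$$

**Step 2: decomposition.** We claim that there is a smooth field $a$ such that

$$v=a+\delta\Omega,\qquad\text{where}\quad 2P\Omega P=\nabla(Pa)-\nabla(Pa)^\top=P\nabla a-\nabla a^\top P.\tag{6}$$

In particular, $\Omega$ is skew-symmetric.

Give the torus the Riemannian metric $P$ and the measure $\rho$. Let $\mathsf d$ be the exterior derivative and $\mathsf d^*$ its adjoint. The weighted Hodge Laplacian $\Delta=\mathsf d\mathsf d^*+\mathsf d^*\mathsf d$ is elliptic, symmetric and nonnegative. By elliptic theory on compact manifolds, $1+\frac12\Delta$ is a bijection on smooth one-forms.

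Regard $Pv$ as a one-form, solve $(1+\frac12\Delta)\beta=Pv$, and define $a$ by $Pa=\beta+\frac12\mathsf d\mathsf d^*\beta$. Since $\mathsf d(Pa)=\mathsf d\beta$,

$$Pa+\tfrac12\mathsf d^*\mathsf d(Pa)=Pv.$$

Define $\Omega$ from $a$ as in (6). For every one-form $\zeta$,

$$\langle\mathsf d(Pa),\mathsf d\zeta\rangle=2\,\mathbb E[\Omega:\nabla\zeta]=2\,\mathbb E[\delta\Omega\cdot\zeta].$$

The inner product on one-forms is $\mathbb E[\beta^\top P^{-1}\zeta]$, so $\mathsf d^*\mathsf d(Pa)=2P\delta\Omega$. This proves (6).

**Step 3: expansion.** Skewness of $\Omega$ and symmetry of $\partial_kP_{ij}$ give

$$\delta(\delta\Omega)=0,\qquad P\delta\Omega=\delta(P\Omega).$$

Hence

$$Q(v,v)=Q(a,a)-2\,\mathbb E\operatorname{tr}(\Omega P\nabla a)+\mathbb E[\delta\Omega\cdot\delta(P\Omega)].$$

Apply (3) to corresponding rows of $\Omega$ and $P\Omega$. The last expectation becomes

$$\mathbb E\big[\operatorname{tr}(\Omega^\top P\Omega)+\operatorname{tr}\big((\Omega P)^2\big)+T\big],\qquad T=\sum_{i,j,k,l}P_{li}\,\partial_k\Omega_{lj}\,\partial_j\Omega_{ik}.$$

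The additional term containing $\partial_jP_{li}$ vanishes, because that factor is symmetric in $j,l$ and $\partial_k\Omega_{lj}$ is skew. With $Y=\nabla a-\Omega P$, we obtain

$$Q(v,v)=\mathbb E\big[|a|^2+\operatorname{tr}Y^2+\operatorname{tr}(\Omega^\top P\Omega)+T\big].\tag{7}$$

For the linear term in (5), note that $\operatorname{tr}(SP\Omega P)=0$. Thus $\operatorname{tr}(SP\nabla a)=\operatorname{tr}(SPY)$. Also, $\delta(PS)=PSy-\nabla\operatorname{tr}(SP)$, and $\delta\Omega$ is orthogonal to gradients. Therefore

$$
\begin{aligned}
\mathbb E\operatorname{tr}\big(SP\nabla(\delta\Omega)\big)
&=\mathbb E[\delta\Omega\cdot PSy]=\mathbb E[\delta(P\Omega)\cdot Sy]\\
&=\mathbb E[P\Omega:S(I-P)]=\mathbb E\operatorname{tr}(SP\Omega).
\end{aligned}
$$

Combining these identities with (5) and (7) gives

$$D=\mathbb E\Big[|a|^2+\operatorname{tr}\big((Y+SP)^2\big)+\operatorname{tr}\big((\Omega+S)^\top P(\Omega+S)\big)+T\Big].\tag{8}$$

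**Step 4: signs.** The first and third terms in (8) are nonnegative. By (6), $P(Y+SP)$ is symmetric. Thus $Y+SP$ is similar to a symmetric matrix, and the second term is nonnegative.

It remains to treat $T$. By (6), the two-form $P\Omega P$ is exact, so the cyclic sum of $\partial_j(P\Omega P)_{lk}$ over $(j,l,k)$ is zero. The terms that differentiate $P$ are $J_{jlk}-J_{jkl}$, where $J_{jlk}=\sum_i\partial_jP_{li}(\Omega P)_{ik}$ is symmetric in $j,l$. Their cyclic sum vanishes. Consequently the tensor

$$R_{rst}=\sum_j(P^{-1/2})_{rj}\big(P^{1/2}(\partial_j\Omega)P^{1/2}\big)_{st}$$

satisfies $R_{rst}=-R_{rts}$ and $R_{rst}+R_{str}+R_{trs}=0$. Moreover, $T=\sum R_{tsr}R_{rst}$. Multiply the cyclic identity by $R_{tsr}$ and sum. This gives $2T=\sum R_{rst}^2\ge0$, proving (4) on the torus.

**Step 5: passage to $\mathbb R^n$.** First let $\xi$ have compact support. Let $\rho_\sigma$ be the convolution of $\rho$ with $N(0,\sigma I)$. Then

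$$e^{|z|^2/(2(1+\sigma))}\rho_\sigma(z)\ \propto\ \int\exp\Psi\Big(\frac z{1+\sigma}+\sqrt{\frac\sigma{1+\sigma}}\,x\Big)\gamma(x)\,dx,$$

which is log-convex. Multiplying any translate of $\rho_\sigma$ by $e^{|z|^2/(2(1+\sigma))}$ also gives a log-convex function.

Sums of log-convex functions are log-convex. Hence the periodization $\sum_{j\in\mathbb Z^n}\rho_\sigma(z+\ell j)$ is a smooth density on the torus of side $\ell$, with $P\succeq\frac\sigma{1+\sigma}I$. For large $\ell$, apply the torus inequality to the periodic extension of $\xi$. Let $\ell\to\infty$ and then $\sigma\to0$. The integrands are uniformly bounded and continuous, so (4) follows.

For general $\xi$, use the fields $\chi(z/r)\xi(z)$ with a smooth cutoff $\chi$. Their Jacobians are uniformly bounded for $r\ge1$, and dominated convergence applies as $r\to\infty$. ∎

### A.3 Proof of Theorem 3.3

**Lemma A.2.** *Let $\lambda_1,\dots,\lambda_n>0$ sum to one. For $\theta\in\mathbb R^n$ and $A\succeq0$, put*

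$$\ell(\theta,A)=\log\mathbb E_{U\sim N(0,A)}\exp\max_i(\theta_i+U_i).$$

*Then $\mathcal W(A)=\inf_\theta\{\ell(\theta,A)-\lambda\cdot\theta\}$ is concave.*

*Proof.* The objective is unchanged by adding a constant to all $\theta_i$, so normalize $\max_i\theta_i=0$. Then $\ell\ge0$, the objective is coercive, and the infimum is attained. Writing $U=A^{1/2}z$ shows that $\ell$ is continuous in $A$, uniformly in $\theta$. Thus $\mathcal W$ is continuous, and it suffices to consider $A\succ0$.

Fix a minimizer $\theta$. Put

$$\Psi(z)=\max_i\big(\theta_i+(A^{1/2}z)_i\big),\qquad\rho\propto e^\Psi\gamma .$$

Let $C_i$ be the set on which $i$ is the unique maximizer. These cells are open, convex and nonempty, and cover $\mathbb R^n$ up to a null set. Moments below are under $\rho$.

Fix a symmetric $H$, and consider the path

$$\theta_t=\theta+tA^{1/2}b,\qquad A_t=A+tA^{1/2}HA^{1/2}.$$

Along it, $\ell$ is the logarithm of the integral of $e^\Psi$ against $N(tb,I+tH)$. Differentiating that Gaussian density gives

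$$\frac{d^2}{dt^2}\Big|_{0}\ell(\theta_t,A_t)=\operatorname{Var}g-\mathbb E|\nabla g|^2+\tfrac12\operatorname{tr}H^2,\qquad g(z)=b\cdot z+\tfrac12z^\top Hz.\tag{9}$$

*We can choose $b$ so that $g-\mathbb Eg$ has mean zero on every cell.* It suffices to show that $b\mapsto(\operatorname{Cov}(b\cdot z,\mathbf 1_{C_i}))_i$ maps onto the vectors with sum zero. Equivalently, no nonconstant function $\beta=\sum_i\beta_i\mathbf 1_{C_i}$ is uncorrelated with $z$.

Given such a function, choose $b'$ with $A^{1/2}b'=(\beta_i)_i$. Then $\beta=\partial_{b'}\Psi$ almost everywhere, so it is nondecreasing in direction $b'$. Integration by parts along lines gives $\int(\beta-\mathbb E\beta)\,\partial_{b'}\rho\le0$. Since $\partial_{b'}\rho=(\beta-b'\cdot z)\rho$,

$$\operatorname{Cov}(\beta,b'\cdot z)\ge\operatorname{Var}\beta>0.$$

*For this $b$, expression (9) is nonpositive.* Let $v$ be smooth and compactly supported in $\bigcup_iC_i$. On each cell, $-\log\rho$ has Hessian $I$. Proposition A.1 with $\xi=v-\nabla g$, followed by (3), gives

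$$\mathbb E(\delta v)^2-2\,\mathbb E[g\,\delta v]+\mathbb E|\nabla g|^2\ge\tfrac12\operatorname{tr}H^2 .$$

A function orthogonal to all such $\delta v$ has zero distributional gradient on each cell, and is therefore constant on each cell. So we can let $\delta v\to g-\mathbb Eg$ in $L^2(\rho)$. The resulting inequality says that (9) is nonpositive.

Finally, $\mathcal W(A_t)\le\ell(\theta_t,A_t)-\lambda\cdot\theta_t$, with equality at zero. Hence

$$\limsup_{t\to0}\frac{\mathcal W(A_t)+\mathcal W(A_{-t})-2\mathcal W(A)}{t^2}\le0$$

at every $A\succ0$ and in every symmetric direction. A continuous function with this property is concave. Indeed, along a segment, subtracting $\varepsilon t^2$ and any affine function leaves no interior local minimum. ∎

*Proof of Theorem 3.3.* Let $\lambda$ be supported in the ball of radius $R$. Jensen's inequality and $\psi^*\ge-\psi(0)$ give $W_\lambda\ge0$. Taking $\psi=R|\cdot|$ gives $W_\lambda<\infty$.

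Suppose first that $\lambda$ has finitely many atoms $y_i$, with masses $\lambda_i$. Then

$$W_\lambda(\Gamma)=\mathcal W\big((y_i^\top\Gamma y_j)_{ij}\big).$$

For one inequality, take $\theta_i=-\psi^*(y_i)$. For the other, take $\psi(u)=\max_i(\theta_i+y_i\cdot u)$. Lemma A.2 now gives concavity.

Next let $\lambda$ and $\lambda'$ be supported in the ball and admit a coupling at distance at most $\varepsilon$. Given $\psi$ with finite objective for $\lambda$, define

$$\psi_R(u)=\sup_{|y|\le R}\{y\cdot u-\psi^*(y)\}.$$

This function is $R$-Lipschitz and at most $\psi$. For coupled points $y,y'$, we have $(\psi_R+\varepsilon|\cdot|)^*(y')\le\psi^*(y)$. It follows that

$$W_{\lambda'}(\Gamma)\le W_\lambda(\Gamma)+\log\Big(1+\frac{\mathbb E[e^{R|U|}(e^{\varepsilon|U|}-1)]}{\mathbb E\,e^{-R|U|}}\Big).$$

The same holds with the measures exchanged, and the error tends to zero with $\varepsilon$. Thus $W_\lambda$ is a pointwise limit of concave functions. ∎

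## B. Theory of Stationary Points

### B.1 Preliminaries

Translating $G$ and all means together changes nothing, so take $\mu_0=0$. Let $\rho$ be the density of $Z$, and regard $\pi$ as a function of $z=G(x)$. Set

$$\Psi=\log(\rho/\gamma),\qquad m=M\pi,\qquad\Gamma=M^\top M.$$

Then $m(z)=\mathbb E[\mu_\kappa\mid Z=z]$. From (2) and (3),

$$L'(v,0)=\mathbb E[(\nabla\Psi-m)\cdot v],\qquad L''(v,0)=\mathbb E[(\delta v)^2+v^\top\nabla^2\Psi\,v].\tag{10}$$

The second formula requires $\rho\in C^2$. At a stationary pair this is automatic, since $\nabla\Psi=m$ is $C^1$.

For orthonormal vectors $a,b$ and a smooth compactly supported function $q$, the field

$$v=(a\,\partial_bq-b\,\partial_aq)/\rho\tag{11}$$

satisfies $\delta v=0$.

**Lemma B.1.** *Let $\rho$ be positive and $C^2$, and let $P$ be a continuous symmetric matrix field. If $\mathbb E[v^\top Pv]\ge0$ for all fields (11), then $P\succeq0$ everywhere.*

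*Proof.* Fix $z$ and a unit vector $a$. Choose orthonormal coordinates $y$ centered at $z$, with first two axes $a,b$. For a nonzero smooth bump $\chi$, take

$$q=\chi(y_2/\tau^2)\prod_{i\ne2}\chi(y_i/\tau).$$

Then $\int(\partial_aq)^2=\tau^2\int(\partial_bq)^2$. Normalize (11) by $\mathbb E(a\cdot v)^2=1$. We get $\mathbb E(b\cdot v)^2=O(\tau^2)$, so $\mathbb E[v^\top Pv]\to a^\top P(z)a$ as $\tau\to0$. ∎

**Lemma B.2.** *Under Assumption 2.1, at a second-order stationary pair, $\Psi$ is convex, $\nabla\Psi=M\pi$, and $\Gamma\succ0$.*

*Proof.* The first two claims follow from (10) and Lemma B.1. Suppose $r=\operatorname{rank}M<K$, and let $\mathcal N=\ker M^\top$. The function $\Psi$ is constant along $\mathcal N$.

If $\dim\mathcal N\ge2$, take $a,b\in\mathcal N$ in (11). Then $L''(v,0)=0$. Since $L''$ is a nonnegative quadratic form, its cross term with every $(0,\eta)$ vanishes. Thus $\mathbb E[\pi_kv]=0$, so $\int\pi_k\,\partial_bq=0$ for all $q$. Hence $\pi$ is constant along $\mathcal N$, and $\nabla\pi$ has rank at most $r$. This contradicts Assumption 2.1.

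Otherwise $\mathcal N$ is spanned by a unit vector $a$, with $K=d$ and $r=d-1$. We have $M\partial_a\pi=\nabla^2\Psi\,a=0$, while $\partial_a\pi$ never vanishes. Let $c$ span $\ker M$. By continuity, $\partial_a(c\cdot\pi)$ has one strict sign on $\mathbb R^d$.

Under $\rho=e^\Psi\gamma$, the variable $a\cdot Z$ is standard Gaussian and independent of the orthogonal coordinates. Strict monotonicity therefore gives $\mathbb E[(a\cdot Z)(c\cdot\pi)]\ne0$. But stationarity in the means gives $\mathbb E[\pi_kZ]=w_k\mu_k$, which is orthogonal to $a$. This is again a contradiction. ∎

### B.2 Proof of Theorem 3.2

Suppose $\log p(X)$ is integrable, and let $\lambda$ be the law of $\pi$. Define

$$\varphi(\Gamma)=-\mathbb E\log p(X)+\tfrac12\sum_{k=1}^Kw_k\Gamma_{kk}-W_\lambda(\Gamma).$$

This function depends only on the data and the weights. It is convex by Theorem 3.3.

**Lemma B.3.** *Every pair satisfies*

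$$\operatorname{gap}(G,\mu):=L(G,\mu)-\varphi(\Gamma)=W_\lambda(\Gamma)-\mathbb E[m(Z)\cdot Z-\Psi(Z)]\ \ge0.\tag{12}$$

*Proof.* The identity follows by expanding the Gaussian density and using $p=(\rho\circ G)|\det\nabla G|$. For convex $\psi$, Young's and Jensen's inequalities give

$$\mathbb E[\pi\cdot M^\top Z-\Psi(Z)]\le\mathbb E\,\psi^*(\pi)+\log\mathbb E\,e^{\psi(M^\top Z)-\Psi(Z)}.$$

The last expectation is $\int e^{\psi(M^\top z)}\gamma(z)\,dz$. Take the infimum over $\psi$. ∎

**Lemma B.4.** *Suppose $\Gamma\succ0$ and $|L'(0,\eta)|\le\varepsilon\max_k|\eta_k|$ for all $\eta$. For any other pair $(\tilde G,\tilde\mu)$, with Gram matrix $\tilde\Gamma$, and any $0<t<t_0$,*

$$L(G,\mu)-L(\tilde G,\tilde\mu)\le\frac{2\operatorname{gap}(G,\mu)}t+C(\varepsilon+t).$$

*Here $C$ and $t_0\in(0,1)$ depend only on upper bounds for $\|\Gamma\|$, $\|\Gamma^{-1}\|$ and $\|\tilde\Gamma\|$.*

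*Proof.* Put $\Gamma_t=\Gamma-t(\tilde\Gamma-\Gamma)$ and $M_t=M\Gamma^{-1/2}\Gamma_t^{1/2}$. For small $t$, we have $M_t^\top M_t=\Gamma_t$ and $\|M_t-M\|\le Ct$. Since $L$ is quadratic in the means, Lemma B.3 gives

$$\varphi(\Gamma_t)\le L(G,\mu)+C(\varepsilon t+t^2).$$

By convexity, $(1+t)\varphi(\Gamma)\le\varphi(\Gamma_t)+t\varphi(\tilde\Gamma)$. Use $\varphi(\tilde\Gamma)\le L(\tilde G,\tilde\mu)$ and rearrange. ∎

*Proof of Theorem 3.2.* Let $(G,\mu)$ be second-order stationary. By Lemma B.2, $\Psi$ is Lipschitz. Therefore

$$\log p(X)=\log\gamma(Z)+\Psi(Z)+\log|\det\nabla G(X)|$$

is integrable.

The same lemma shows that $\Psi(z)=\psi(M^\top z)$ for a convex $\psi$ with $\nabla\psi(M^\top z)=\pi(z)$. For this function,

$$\psi^*(\pi(z))=m(z)\cdot z-\Psi(z),\qquad\int e^{\psi(M^\top z)}\gamma(z)\,dz=1.$$

Thus the gap in (12) is zero. Lemma B.4, with $\varepsilon=0$ and $t\to0$, proves global optimality.

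A pair that is not globally optimal therefore has a direction with $L'\ne0$ or $L''<0$. Both expressions in (2) are continuous in the norm $(\mathbb E[|v|^2+|\nabla v|^2])^{1/2}$. For any finite measure, one-hidden-layer $\tanh$ networks approximate compactly supported $C^1$ fields in this norm (Hornik, 1991). So we may take $v$ to be such a network. It is bounded and has bounded Jacobian, so (2) still applies. Choose the sign of $(v,\eta)$ so that $L'\le0$. Taylor's formula completes the proof. ∎

### B.3 Proof of Theorem 3.4

Put $F=\Sigma^{-1/2}(\mathrm{id}-f)$ and $\mu_k^*=\Sigma^{-1/2}s_k$, with corresponding matrices $M_*$ and $\Gamma_*$. Then $F$ is a flow, and $p_k=\gamma(F-\mu_k^*)|\det\nabla F|$. The vector of log-likelihood ratios is $M_*^\top F-\frac12\operatorname{diag}\Gamma_*$, so Assumption 2.1 holds.

The difference $L(G,\mu)-L(F,\mu^*)$ is the weighted sum of the Kullback–Leibler divergences from the true densities to the fitted ones. By Theorem 3.2, a pair is second-order stationary exactly when all these densities agree. In that case, with $\mu_0=0$,

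$$M^\top G-\tfrac12\operatorname{diag}\Gamma=M_*^\top F-\tfrac12\operatorname{diag}\Gamma_* .$$

Under $p_0$, both $G(X)$ and $F(X)$ are standard Gaussian. Comparing covariances gives $\Gamma=\Gamma_*$. Hence $M=OM_*$ for an orthogonal $O$, and $G=OF$. Conversely, every such pair fits the densities exactly.

For (a), we obtain $h_k=(x_{i(k)}-f_{i(k)})/c_k$. The claims follow from $\partial_if_i=0$ and $|\partial_jf_i|<1$.

For (b), write $\Sigma=\operatorname{diag}(\sigma_i^2)$. The nonlinearity condition says that the affine hull of $\{\partial_jF(x)\}$ is

$$e_j/\sigma_j+\operatorname{span}\{e_i:\ i\text{ is a child of }j\}.$$

Its point of least norm is $e_j/\sigma_j$. Since $O$ preserves norms, $A=O\Sigma^{-1/2}$. ∎

### B.4 Proof of Theorem 3.5

Positive constants $C,c$ depend only on $B$, the model and the weights, and may change between occurrences.

**Step 1: reduction to the population.** Uniformly over $\mathcal C_B$ and the allowed directions, the integrands in (2) have gradients in $x$ bounded by $C(1+|x|)$. Their sample and population means thus differ by at most $C\omega(1+\omega)$. The loss is bounded on $\mathcal C_B$. It therefore suffices to treat population $\varepsilon$-stationary pairs with $\varepsilon>0$ small.

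**Step 2: compactness.** Consider $\varepsilon_n$-stationary pairs in $\mathcal C_B$ with $\varepsilon_n\to0$. Along a subsequence, the means converge and the flows converge locally in $C^3$. The flows and their inverses are uniformly Lipschitz, so the limit is a flow. It is second-order stationary by dominated convergence.

Lemma B.2 now implies that $\Gamma\succeq cI$ for all $\varepsilon$-stationary pairs in $\mathcal C_B$ once $\varepsilon$ is small. For single-node targets, the quantities $E_{kj}$ converge along the subsequence to those given by Theorem 3.4(a). In the limit, the rule is correct and all its comparisons are strict. A sequence of failures is therefore impossible, which proves the recovery claim.

**Step 3: approximate convexity.** Center the means, and let $T=F\circ G^{-1}$. Its inverse Jacobian and its derivatives of orders one to four are bounded. Since

$$\rho=|\det\nabla T|\sum_kw_k\gamma(T-\mu_k^*),$$

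we have $ce^{-C|z|^2}\le\rho(z)\le Ce^{-c|z|^2}$. The derivatives of $\Psi$ of orders one to three are at most $C(1+|z|)$. Also, $m$ and $\nabla m$ are bounded.

For $0<\tau<1/2$, set $R=C_0\sqrt{\log(1/\tau)}$, where $C_0$ is a large constant. On a unit neighborhood of the ball $|z|\le R$, we have $\rho\ge\tau^C$. At a point $z$ of that ball, use two test fields in (10):

- Take $v=a\chi_\tau/\rho$, where $a$ is a unit vector and $\chi_\tau$ is a nonnegative bump of radius $\tau$ and integral one centered at $z$. Then $L'(v,0)=a\cdot(\nabla\Psi-m)(z)+O(R\tau)$.
- Take the normalized field from Lemma B.1. The density varies by a bounded factor on its support, so $L''(v,0)=a^\top\nabla^2\Psi(z)a+O(R\tau)$.

Both fields have $C^2$ norm at most $\tau^{-C}$. Choose $\tau=\varepsilon^{\alpha_0}$, with $\alpha_0>0$ small enough that $\varepsilon\tau^{-2C}\le\tau$. Stationarity then gives

$$|\nabla\Psi-m|\le CR\tau,\qquad\nabla^2\Psi\succeq-CR\tau I\qquad\text{on }|z|\le R.$$

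By Taylor's formula,

$$\Psi(z')\ge\Psi(z)+m(z)\cdot(z'-z)-CR^3\tau\qquad(|z|,|z'|\le R).\tag{13}$$

**Step 4: the gap.** For $y$ in the simplex $\mathcal P=\{y\ge0:\sum_ky_k\le1\}$, define

$$\Phi(y)=\max_{|z'|\le R}\{y\cdot M^\top z'-\Psi(z')\},\qquad\psi(u)=\max_{y\in\mathcal P}\{y\cdot u-\Phi(y)\}.$$

The function $\psi$ is convex and 1-Lipschitz. It satisfies $\psi^*\le\Phi$ on $\mathcal P$, and $\psi(M^\top z)\le\Psi(z)$ for $|z|\le R$. In particular, $\psi(M^\top z)\le C(1+|z|)$ everywhere. For large $C_0$, the Gaussian tail bound gives

$$\int e^{\psi(M^\top z)}\gamma(z)\,dz\le1+C\tau .$$

By (13), the quantity $\Phi(\pi(z))-m(z)\cdot z+\Psi(z)$ is at most $CR^3\tau$ on the ball. Outside the ball it is at most $C(1+|z|^2)$, which contributes at most $C\tau$ to its expectation. Inserting $\psi$ into (12) yields

$$\operatorname{gap}(G,\mu)\le CR^3\tau\le C\tau^{1/2}.$$

Apply Lemma B.4 with competitor $(F,\mu^*)$ and $t=\tau^{1/4}$. The bound follows with $\alpha=\alpha_0/4$. ∎

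### B.5 Proof of Theorem 3.6

First-order stationarity gives

$$\nabla\log(\rho/\nu_0)=\sum_{k=1}^d\pi_k\nabla u_k.$$

Thus $\rho=\nu_0e^{\psi(u)}$, where $\psi$ is $C^2$ on the range of $u$ and $\nabla\psi(u(z))=\pi(z)$. By (3), the second variation is

$$\mathbb E\big[(\delta v)^2+v^\top\nabla u^\top\,\nabla^2\psi(u)\,\nabla u\,v\big].$$

Lemma B.1 shows that $\nabla^2\psi\succeq0$. The domain of $\psi$ is convex, so $\psi$ is convex.

For another flow $\tilde G$, put $\tilde Z=\tilde G(X)$. Convexity gives

$$\pi\cdot\big(u(\tilde Z)-u(Z)\big)\le\psi(u(\tilde Z))-\psi(u(Z)).$$

Conditioning the score on $X$, we obtain

$$\mathcal S(\tilde G)-\mathcal S(G)\le\mathbb E\log\frac{\rho(\tilde G(X))\,|\det\nabla\tilde G(X)|}{p(X)}\le0.$$

The last step is Jensen's inequality, since the numerator is a probability density.

In the causal setting, $u_k=\log(\tilde g_k/g_k)$ depends only on $z_k$ and has nonvanishing derivative. Hence $u$ is a diffeomorphism onto a product of open intervals. The flow with coordinates $x_{i(k)}-f_{i(k)}(x)$ fits every environment exactly, so every global maximizer does too. Comparing likelihood ratios gives

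$$u_k(G_k(x))=u_k\big(x_{i(k)}-f_{i(k)}(x)\big).$$

Each $u_k$ is injective, which proves the claim. ∎
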